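# Service Rate of Replicated and Coded Storage with Maximal Fault Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems that keep each of $K\ge 3$ files on $m$ systematic nodes and add a core of $C$ coded nodes. An MDS core survives any $C+m-1$ failures, which is best possible, and serves requests at rate $C/K$. We ask how much more a core can serve, over large alphabets, while surviving the same number of failures. For $m=1$, nothing is gained. For $m=2$, an explicit core with $3^K$ nodes serves rate $C/3$, and no core, linear or not, exceeds $(\frac13+O(K^{-2}))C$. For each fixed power of two $m\geq 2$, the optimal rate per coded node, over all core sizes, is $\frac13+\frac{\log_2(m/2)}{6K}+O(K^{-2})$. The rate $C/2$ is possible exactly when $m\ge 2^{K-2}$. Scalar linear cores obey the same law, but for $m=2$ they need $K^{\Omega(K)}$ nodes to exceed $1/4$ by a constant. For three files, $m\ge2$ and even $C\ge4$, we determine the entire optimal service rate region.

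## I. Introduction

Cloud storage uses redundancy both to protect data from node failures and to serve many users at once. The second ability is measured by the *service rate region*, the set of request rates that the nodes can sustain [1], [3].

Replicas serve steady demand cheaply, while coded nodes can absorb a surge in the demand for any file. This suggests combining replicas with an *MDS core* of coded nodes. Such systems were analyzed for two files in [1]. Anderson, Johnston, Joshi, Matthews, Mayer and Soljanin [2] treated three files and gave an algorithm for $K$ files. They also showed that an MDS core of $C\ge K$ nodes serves total rate $C/K$. The regions of systematic and partly systematic MDS codes were later studied in [3], [4].

Other codes serve more. The simplex code serves about half a request per node [3], but about half of its nodes failing can destroy a file. For three files and no systematic nodes, Di Giusto, Ravagnani and Soljanin [5] obtain half a request per node from MDS codes built on ovals.

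We show that the factor $1/K$ in [2] is not the price of worst-case fault tolerance once every file has two replicas. Let $\gamma(K,m)$ be the supremum of the rate per coded node over all cores that, with $m$ replicas per file, always survive as many failures as an MDS core does. With logarithms in base $2$, we prove the following.

| Replicas per file | $\gamma(K,m)$ |
|---|---|
| $m=1$ | $1/K$ |
| $2\le m<2^{K-2}$ | between $\frac13+\frac{\lfloor\log m\rfloor-1}{6K}$ and $\frac13+\frac{\log m}{6(K-2)}$ |
| $m\ge2$ a fixed power of two | $\frac13+\frac{\log (m/2)}{6K}+O(K^{-2})$ |
| $m\ge 2^{K-2}$ | $1/2$ |

Thus, for fixed $m\geq2$, the rate $C/K$ can be improved by a factor $K/3+O(1)$ and no more. The cores that achieve this have at least exponentially many nodes. Cores with $O(K)$ nodes already gain a factor $K^{1-\varepsilon}$.

Fault tolerance here means the number of arbitrary failures that are always survived. An MDS core also survives some larger failure patterns that our cores do not. Our constructions for general $K$ use files of $O(K+C)$ bits.

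Sec. II sets up the model, and Sec. III solves the three-file case. Sec. IV proves the bounds in the table. Sec. V treats scalar linear cores and their size.

## II. Preliminaries

Files $f_1,\dots,f_K$, with $K\ge3$, are elements of a finite alphabet $\Sigma$ with $|\Sigma|\ge 2$. File $f_k$ is stored on $N_k$ systematic nodes. The *core* consists of $C$ coded nodes, each storing an element of $\Sigma$ that is an arbitrary function of the files. The core is *scalar linear* if $\Sigma$ is a field and these functions are linear forms.

An $f_k$-repair group is a minimal set of nodes whose contents determine $f_k$. As in [2], a request occupies every node of its repair group, and every node has service rate $1$. The service rate region $\mathcal S$ consists of the demands $\boldsymbol\lambda\in\mathbb R_{\ge0}^K$ that can be split among repair groups with load at most $1$ on each node. We call the demand sent to a group its *weight*.

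The *core rate* $\rho$ is the largest $t$ such that, for each $k$, the coded nodes alone can serve demand $t$ for $f_k$. Define the *overflow* of a demand by
$$T(\boldsymbol\lambda)=\sum_{k}(\lambda_k-N_k)^+ .$$
By time sharing, $\mathcal S$ contains every demand with $T\le\rho$. Conversely, some file cannot be served at a rate above $\rho+\sum_kN_k$.

If all coded nodes and all $N_k$ replicas of $f_k$ fail, then $f_k$ is lost. We call a system *maximally fault tolerant* if each $f_k$ survives any $N_k+C-1$ failures. We call a core *$m$-tolerant* if any two file vectors that differ in exactly $s\ge1$ files agree on at most $m(s-1)$ coded nodes.

**Lemma 1.** *If the core is $m$-tolerant and every $N_k\ge m$, then the system is maximally fault tolerant. The converse holds when every $N_k=m$. In any maximally fault tolerant system, changing one file changes every coded node.*

*Proof.* File $f_k$ survives any $N_k+C-1$ failures exactly when any two file vectors that differ on a set $S\ni k$ differ on at least $N_k+C$ nodes. Equivalently, they agree on at most $\sum_{j\in S\setminus\{k\}}N_j$ coded nodes. All three claims follow. ∎

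Thus $\gamma(K,m)$ is the supremum of $\rho/C$ over all $m$-tolerant cores, of all sizes and over all alphabets.

A core is $1$-tolerant exactly when any $K$ of the $K+C$ files and coded nodes determine all the files. These are the MDS cores of [2]. They have $\rho=C/K$ for $C\ge K$ and $\rho=0$ otherwise [2, Theorem 1], so $\gamma(K,1)=1/K$. With an MDS core, every repair group other than a single systematic node has $K$ nodes, and so
$$T(\boldsymbol\lambda)\le \frac{C+\sum_kN_k}{K}\quad\text{for all }\boldsymbol\lambda\in\mathcal S. \tag{1}$$

**Example 1.** Store three files twice each, and add the four coded nodes $f_1\pm f_2\pm f_3$ over $\mathbb F_3$. This core is $2$-tolerant, so the ten nodes survive any five failures, as they would with an MDS core. For each file, the coded nodes split into two repair groups of size two. Hence $\rho=2$, while an MDS core has $\rho=4/3$.

For the upper bounds, we take the files independent and uniform, and normalize entropy so that $H(f_k)=1$. We identify nodes with their contents and write $f_J=(f_k)_{k\in J}$ for $J\subseteq[K]$.

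**Lemma 2.** *(a) Suppose that changing one file changes every coded node. Then each coded node is uniform and independent of $f_J$ for every $J\ne[K]$. Consequently, an $f_k$-repair group with exactly one coded node contains a systematic node for every other file.*

*(b) Let $Y$ be a set of nodes of an $m$-tolerant core. If $H(Y\mid f_J)\le h$ for an integer $h$ with $h+|J|<K$, then $|Y|\le mh$.*

*Proof.* (a) When the other files are fixed, a coded node is a bijective function of any one file. This proves the first claim. Hence, for $j\neq k$, a coded node together with the files other than $f_j,f_k$ is independent of $f_k$, which proves the second.

(b) Enlarge $J$ to size $K-h-1$. Then $H(Y\mid f_J)\le h<H(f_{[K]}\mid f_J)$, so two distinct file vectors agree on both $f_J$ and $Y$. They differ in at most $h+1$ files. ∎

In particular, every $m$-tolerant core has $\rho\le C/2$.

## III. Three Files

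We begin with an outer bound that holds for every $K$. Let $r(\boldsymbol\lambda)$ be the second smallest of the $K$ spare rates $(N_k-\lambda_k)^+$, and put
$$\mathcal S^*=\{\boldsymbol\lambda\in\mathbb R^K_{\ge0}:\ 2T(\boldsymbol\lambda)\le C+\min(C,r(\boldsymbol\lambda))\}.$$
Call a core *paired* if, for each $k$, its nodes can be partitioned into pairs that determine $f_k$.

**Lemma 3.** *Every maximally fault tolerant system has $\mathcal S\subseteq\mathcal S^*$. Equality holds if its core is paired.*

*Proof.* Demands with $T=0$ lie in both regions, so assume $T>0$.

**Step 1: Count the load on the core.** Let $\boldsymbol\lambda\in\mathcal S$, and let $\sigma_k\le\min(\lambda_k,N_k)$ be the demand for $f_k$ served by single systematic nodes. All other requests use a coded node, so $T\le C$.

Choose distinct files $f_i$ and $f_j$ with spare rates $r$ and $0$. By Lemma 2(a), a group with exactly one coded node uses a systematic node of $f_i$ or of $f_j$. Such groups therefore have total weight at most $(N_i-\sigma_i)+(N_j-\sigma_j)$, and
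$$C\ge 2\sum_k(\lambda_k-\sigma_k)-(N_i-\sigma_i)-(N_j-\sigma_j).$$
The right side decreases in each $\sigma_k$. At $\sigma_k=\min(\lambda_k,N_k)$ it equals $2T-r$. Hence $\boldsymbol\lambda\in\mathcal S^*$.

**Step 2: Serve $\boldsymbol\lambda\in\mathcal S^*$ with a paired core.** Send $\min(\lambda_k,N_k)$ to the systematic nodes of $f_k$. If $r>0$, then only one file overflows, and every other file has spare rate at least $r$. In that case, serve $\min(T,r)$ of the overflow using one coded node and one systematic node of each other file. In all cases, serve the remaining overflow with pairs. The total load on the core is $\max(T,2T-r)\le C$, and it can be spread evenly. ∎

**Theorem 1.** *Assume $K=3$, $N_1,N_2,N_3\ge2$, and $C\ge4$ is even. Over any finite field with an element of order $C/2$, there is a scalar linear core that makes the system maximally fault tolerant with $\mathcal S=\mathcal S^*$. This region contains the region of every maximally fault tolerant system with the same $N_1,N_2,N_3,C$.*

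The proof pairs up points of conics, as in [5]. The second replica allows us to use two conics.

*Proof.* Let $\omega$ have order $n=C/2$. Take the coded nodes
$$f_1+\omega^if_2+\omega^{2i+j}f_3,\qquad 0\le i<n,\quad j\in\{0,1\}.$$
No two of these forms are proportional. The ratios between the coefficients of two files are $\omega^i$, $\omega^{2i+j}$ and $\omega^{i+j}$. Each of these three ratios takes each of its values on exactly two nodes. From two nodes with the same ratio, we can eliminate those two files and obtain the third. Thus the core is paired.

Now count the nodes that vanish on a vector with $s$ nonzero files. For $s=1$ there are none. For $s=2$ there are at most two, by the property of the ratios. For $s=3$ there are at most four, since for each $j$ the content is a nonzero quadratic in $\omega^i$. So the core is $2$-tolerant, and Lemmas 1 and 3 apply. ∎

For $\lambda_1\le N_1$ and $\lambda_2\le N_2$, the largest $\lambda_3$ that any such system can serve is therefore
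$$L(\lambda_1,\lambda_2)=N_3+\tfrac12\big(C+\min(C,\,N_1-\lambda_1,\,N_2-\lambda_2)\big).$$

The value given for an MDS core in [2, Theorem 2] is $N_3+\frac13(C+N_1-\lambda_1+N_2-\lambda_2)$. It is a valid upper bound for MDS cores, but it is not attained when the two spare rates are very unequal. For instance, $N_1=C=4$, $\lambda_1=0$, $\lambda_2=N_2$ meets the hypotheses stated there and gives $N_3+\frac83$, whereas Lemma 3 allows only $N_3+2$.

## IV. $K$-File Cores

For larger $K$, fault tolerance leaves room for few repair groups of size two. Step 2 below adapts the isoperimetric argument for two-query locally decodable codes in [6].

**Theorem 2.** *For $m\ge2$, every $m$-tolerant core satisfies*
$$\frac\rho C\le\frac13+\frac{\log m}{6(K-2)} \tag{2}$$
*and*
$$\frac\rho C\le\frac13+\frac{\log (m/2)}{6(K-2)}+\frac{m^2}{(K-2)^2}. \tag{3}$$

*Proof.* Let $J=[K-2]$. For each $k\in J$ separately, fix a way to serve demand $\rho$ for $f_k$ from the core. We refer to $k$ as the *color* of an $f_k$-repair group. Let $p_k$ be the weight of color $k$ on pairs, and $q_k$ the weight on groups of four or more nodes. Counting load gives
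$$3\rho-p_k+q_k\le C. \tag{4}$$

**Step 1: Pairs form small clusters.** Let $G$ be the multigraph on the coded nodes whose edges are the repair groups of size two with colors in $J$. For an edge $\{x,y\}$ of color $k$, Lemma 2(a) gives
$$H(y\mid x,f_k)=H(x,y)-H(x,f_k)\le0.$$
So, given $f_k$, each end determines the other.

Call the components of $G$ *clusters*. A cluster $Y$ has $H(Y\mid f_J)\le1$, so $|Y|\le m$ by Lemma 2(b). Fix a spanning tree of each cluster, and call its at most $m-1$ edge colors the colors of the cluster. Given the files of these colors, any node of the cluster determines the rest. Let $w(x)$ be the size of the cluster of $x$.

The ends $x,y$ of an edge of color $k$ cannot be joined by a path that avoids color $k$. Otherwise $x$ and $f_{J\setminus\{k\}}$ would determine $y$, and hence $f_k$, contrary to Lemma 2(a).

**Step 2: Bound the weight on pairs.** For a nonempty set $Y$ of coded nodes, let $p_k(Y)$ be the weight on pairs of color $k$ inside $Y$. We show by induction on $|Y|$ that
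$$2\sum_{k\in J}p_k(Y)\le|Y|\log|Y|.$$
This is clear if $Y$ contains no edge. Otherwise, let $k$ be the color of an edge in $Y$. Partition $Y$ into parts $Y_i$ according to the components of $G$ with color $k$ deleted. Edges of color $k$ join different parts, and all other edges stay within parts. By induction, it suffices to show
$$2p_k(Y)\le\sum_i|Y_i|\log\frac{|Y|}{|Y_i|}.$$

Let $\theta=\max_i|Y_i|/|Y|$. Every edge of color $k$ has an end outside the largest part, so the left side is at most $|Y|\min(1,2(1-\theta))$. The right side is at least $|Y|$ if $\theta\le\frac12$. If $\theta>\frac12$, it is at least $|Y|$ times the binary entropy of $\theta$, which is at least $2(1-\theta)$ by concavity. This completes the induction.

Summing over clusters gives
$$2\sum_{k\in J}p_k\le W:=\sum_x\log w(x)\le C\log m. \tag{5}$$
Averaging (4) over $k\in J$ now gives
$$\rho\le \frac C3+\frac{W}{6(K-2)}, \tag{6}$$
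which proves (2).

For (3), we may assume $\rho\ge C/3$. We may also assume $K-2>6m^2$, since otherwise (2) implies (3).

**Step 3: Few triples join large clusters.** A *triple* is a repair group of three coded nodes with a color in $J$. Call it *old* if its color is a color of the cluster of one of its nodes. Call a triple $\{x,y,z\}$ *heavy at $x$* if it is not old and $w(y)+w(z)>m$. We claim that the triples heavy at a given node $x$ have at most $2m(m-1)$ different colors.

Suppose not. For $i=0,\dots,m$, we build a union of clusters $Y_i\ni x$, a set of colors $I_i$, and an integer $h_i$ such that
$$H(Y_i\mid f_{I_i})\le h_i\le i+1,\qquad |I_i|\le(2i+1)(m-1)+i,\qquad |Y_i|-mh_i\ge i+1-m.$$
Start with the cluster of $x$, its colors, and $h_0=1$.

For $i<m$ we have $|I_i|\le2m(m-1)$, so some triple $\{x,y,z\}$ heavy at $x$ has a color $k\notin I_i$. Add the clusters of $y$ and $z$ to form $Y_{i+1}$, and let $c\in\{0,1,2\}$ be the number of new clusters. Let $I'$ be $I_i$ together with their colors. Then $H(Y_{i+1}\mid f_{I'})\le h_i+c$.

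The triple is not old, so $k\notin I'$. Since $Y_{i+1}$ determines $f_k$, conditioning also on $f_k$ lowers this entropy by $1$. Put $I_{i+1}=I'\cup\{k\}$ and $h_{i+1}=h_i+c-1$. For $c=0,1,2$, we have added at least $0,1,m+1$ nodes, respectively. In each case $|Y_i|-mh_i$ increases by at least $1$, as required.

At the end, $|Y_m|>mh_m$ and $h_m+|I_m|\le2m^2+m<K$. This contradicts Lemma 2(b) and proves the claim.

Let $b_k$ be the weight on triples of color $k$ that are old, or heavy at some node. Each node carries weight at most $1$ in each color, so
$$\sum_{k\in J}b_k\le\big((m-1)+2m(m-1)\big)C. \tag{7}$$

**Step 4: Improve the bound on $W$.** Put $\varphi(x)=\log(2w(x)/m)\le1$. In a triple that is neither old nor heavy, any two nodes satisfy $w(y)+w(z)\le m$, and hence $\varphi(y)+\varphi(z)\le0$. So $\varphi$ has nonpositive sum on every such triple.

Fix $k$. Let $t_k$ be the weight on these triples in color $k$, and let $\eta(x)\le1$ be the load they put on $x$. Then $\sum_x\varphi(x)\eta(x)\le0$, and so
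$$\sum_x\varphi(x)\le\sum_x(1-\eta(x))=C-3t_k\le3(\rho-t_k)=3(p_k+b_k+q_k).$$
By (4) and $\rho\ge C/3$, we have $q_k\le p_k$. Averaging over $k$ and using (5) and (7),
$$W-C\log\frac m2=\sum_x\varphi(x)\le\frac{3C(\log m+2m^2-m-1)}{K-2}\le\frac{6m^2C}{K-2}.$$
Substituting in (6) proves (3). ∎

Our constructions add sums of files to symbols of a Gabidulin code [7]. Gabidulin codes were used to combine locality with optimal distance in [8], and adding data to MDS parities is the idea of piggybacking [9]. We need the following property.

**Lemma 4.** *Let $d\ge1$, and let $U$ be a finite vector space over $\mathbb F_2$. There are a finite field $F$ of characteristic $2$ and linear forms $g_\beta$ on $F^d$, for $\beta\in U$, with $g_{\beta+\beta'}=g_\beta+g_{\beta'}$ and the following property. For nonzero $u\in F^d$, let $V(u)$ be the $\mathbb F_2$-span of the coordinates of $u$. Then the subspace*
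$$Z(u)=\{\beta\in U: g_\beta(u)\in V(u)\}$$
*has dimension at most $\dim V(u)-1$.*

*Proof.* Take $F$ of degree $d+\dim U$ over $\mathbb F_2$. Write $F=E\oplus U$, where $E$ has basis $\alpha_1,\dots,\alpha_d$. A nonzero polynomial $P(X)=\sum_{i<d}c_iX^{2^i}$ over $F$ defines an $\mathbb F_2$-linear map whose kernel has dimension at most $d-1$. Hence for each $u$ there is a unique polynomial $P_u$ of this form with $P_u(\alpha_j)=u_j$ for all $j$, and it depends $F$-linearly on $u$.

Put $g_\beta(u)=P_u(\beta)$. For $u\ne0$, the map $P_u$ sends $E\oplus Z(u)$ into $V(u)$. Therefore $d+\dim Z(u)\le(d-1)+\dim V(u)$. ∎

For $0\le a\le K$ and $i\in[K]$, let $A_i\subseteq[K]$ consist of the $a$ cyclically consecutive indices starting at $i$. Each index lies in exactly $a$ of these sets.

**Theorem 3.** *(a) For each integer $0\le a\le K$, there is a $2^{a+1}$-tolerant core with*
$$\rho\ge\Big(\frac13+\frac a{6K}\Big)C .$$
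*It has $C=3^K$ if $a=0$, and $C=K2^a3^K$ otherwise.*

*(b) For every multiple $C$ of $2^K$, there is a paired, scalar linear, $2^{K-2}$-tolerant core.*

*Proof.* (a) Let each file be a pair $f_k=(f_{k,1},f_{k,2})\in F^2$, and set $f_{k,0}=0$. Apply Lemma 4 with $d=2K$, where $U$ has a basis consisting of $\beta_0$ and vectors $\beta_{i,v}$ for $i\in[K]$ and $v\in\{0,1,2\}^K$. For each $B\subseteq A_i$, node $(i,v,B)$ stores
$$\Big(g_{\beta_0}+\sum_{k}f_{k,v_k},\ \ g_{\beta_{i,v}}\Big)+\sum_{k\in B}f_k .$$
If $a=0$, we keep only the nodes with $i=1$. The sums $\sum_kf_{k,v_k}$ come from private information retrieval [10]; see also the codes of length $3^K$ in [11].

**Step 1: Check tolerance.** By linearity, we count the nodes that store zero for a vector $u$ with $s\ge1$ nonzero files. Here $\dim Z(u)\le2s-1$. If node $(i,v,B)$ stores zero, then both $\beta_0$ and $\beta_{i,v}$ lie in $Z(u)$. So at most $2s-2$ indices $(i,v)$ occur, and at most $2^{a+1}(s-1)$ nodes store zero.

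**Step 2: Serve file $f_k$.** If $k\notin A_i$, group the nodes with first index $i$ into triples that differ only in $v_k$. The differences of their first components give $f_{k,1}$ and $f_{k,2}$. If $k\in A_i$, group them into pairs that differ only in whether $k\in B$. Each pair has difference $f_k$. Thus
$$\frac\rho C\ge\Big(1-\frac aK\Big)\frac13+\frac aK\cdot\frac12=\frac13+\frac a{6K}.$$

(b) Apply Lemma 4 with $d=K$ and a basis $\beta_1,\dots,\beta_{C/2^K}$ of $U$. Take the nodes $g_{\beta_i}+\sum_{k\in B}f_k$ for all $i$ and all $B\subseteq[K]$. This core is paired.

Let $u$ have $s\ge1$ nonzero files, and put $e=\dim V(u)\le s$. A node can store zero for at most $e-1$ indices $i$, and for $2^{K-e}$ sets $B$ at each such index. Finally, $(e-1)2^{K-e}\le(s-1)2^{K-2}$. ∎

**Corollary 1.** *For $2\le m\le2^{K-2}$,*
$$\frac13+\frac{\lfloor\log m\rfloor-1}{6K}\le\gamma(K,m)\le\frac13+\frac{\log m}{6(K-2)} .$$
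*For a fixed power of two $m\ge2$,*
$$\gamma(K,m)=\frac13+\frac{\log(m/2)}{6K}+O(K^{-2}).$$
*Moreover, $\gamma(K,m)=\frac12$ if and only if $m\ge2^{K-2}$.*

*Proof.* For the first two claims, combine Theorem 2 with Theorem 3(a) for $a=\lfloor\log m\rfloor-1$. The last follows from (2), Theorem 3(b), and $\rho\le C/2$. ∎

The two sides of the first estimate differ by at most $\frac2{3K}$. We do not determine $\gamma(K,m)$ exactly in that range. When every $N_k\ge2^{K-2}$ and $2^K$ divides $C$, Lemma 3 and Theorem 3(b) show that the whole optimal region is again $\mathcal S^*$.

**Example 2.** Let $K\ge4$, $N_1=\dots=N_K=2$ and $C=3^K$. By (1), an MDS core serves no demand with $T>C/K+2$. The core of Theorem 3(a) serves every demand with $T\le C/3$, so its region contains the entire MDS region. Both systems survive any $C+1$ failures.

## V. Scalar Linear Cores

Theorem 3(a) splits each file in two. We now show that scalar linear cores approach the same rates, so Corollary 1 also holds when the supremum is restricted to them. The proof uses a random subspace-evasive set in the sense of [12].

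**Theorem 4.** *For each integer $0\le a\le K$ and each $\varepsilon>0$, there are arbitrarily large scalar linear $2^{a+1}$-tolerant cores with $\rho\ge(\frac13+\frac a{6K}-\varepsilon)C$.*

*Proof.* **Step 1: Choose a sparse set with many triples.** Let $U_0$ be an $\mathbb F_2$-space of size $Q$, and let $\Omega=U_0\times\mathbb F_2^K$. Form $X\subseteq\Omega$ by including each point independently with probability $\pi=Q^{-1/2+1/(4K)}$. Put $D=|\Omega|\pi^2/2=2^{K-1}Q^{1/(2K)}$. For large $Q$, with positive probability both of the following hold.

1. For $0\le j<K$ and each $j$-dimensional subspace $U'\subseteq U_0$, at most $2j$ points of $X$ lie in $U'\times\mathbb F_2^K$.
2. Each nonzero element of $\Omega$ is the sum of between $(1-\varepsilon)D$ and $(1+\varepsilon)D$ unordered pairs from $X$.

Indeed, the first property fails with probability at most
$$\sum_{j<K}Q^j(2^{j+K}\pi)^{2j+1}=O_K(Q^{-1/(4K)}).$$
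For the second, the pairs with a given nonzero sum partition $\Omega$. The number of them inside $X$ is therefore binomial with mean $D$, and the Chernoff and union bounds apply.

Fix such an $X$, and let $e_k$ be the $k$th unit vector. By the case $j=0$, no point of $X$ has first component zero. So for $x\in X$, the element $x+(0,e_k)$ is nonzero, and no pair from $X$ with this sum contains $x$. Thus each $x\in X$ lies in $(1\pm\varepsilon)D$ triples from $X$ with sum $(0,e_k)$.

Give each such triple weight $1/((1+\varepsilon)D)$. Every load is at most $1$, and the total weight is at least $(\frac13-\varepsilon)|X|$.

**Step 2: Build the core.** Apply Lemma 4 with $d=K$ and $U=U_0^K$. Write $\beta^{(i)}$ for the copy of $\beta\in U_0$ in the $i$th summand. For $i\in[K]$, $(\beta,z)\in X$ and $B\subseteq A_i$, take a node storing
$$g_{\beta^{(i)}}+\sum_kz_kf_k+\sum_{k\in B}f_k .$$

Let $u$ have $s\ge1$ nonzero files. A node stores zero only if $\beta^{(i)}\in Z(u)$. The intersections of $Z(u)$ with the $K$ summands have total dimension at most $s-1$. By the first property, at most $2^{a+1}(s-1)$ nodes store zero.

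For fixed $i$ and $B$, the nodes of a triple with sum $(0,e_k)$ add up to $f_k$. Serve $f_k$ with these triples when $k\notin A_i$, and with pairs as in Theorem 3 when $k\in A_i$. This gives the stated rate. ∎

Much smaller cores are available if we give up a factor of two.

**Theorem 5.** *For every binary linear storage code with $n$ nodes, there is a scalar linear $2$-tolerant core with $2n$ nodes that by itself serves every demand the code serves.*

*Proof.* Let node $i$ of the code store $c_i$, a sum of files. Apply Lemma 4 with $d=K$ and a basis $\beta_1,\dots,\beta_n$ of $U$. Replace node $i$ by two nodes storing $g_{\beta_i}$ and $g_{\beta_i}+c_i$, which together give $c_i$. Either stores zero only if $\beta_i\in Z(u)$. When $u$ has $s\ge 1$ nonzero files, this happens for at most $s-1$ indices $i$. ∎

For each fixed $\varepsilon>0$, Asi and Yaakobi [13] give binary linear codes of length $O(K)$ in which every file has $\Omega(K^{1-\varepsilon})$ disjoint repair groups. These yield $2$-tolerant cores with $C=O(K)$ and $\rho=\Omega(K^{1-\varepsilon})$. An MDS core of that size has $\rho=O(1)$.

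The simplex code has $2^K-1$ nodes and $2^{K-1}$ disjoint repair groups per file. It yields $\rho>C/4$ with $C<2^{K+1}$. The next theorem shows that, as $K$ grows, the constant $1/4$ is optimal for scalar linear $2$-tolerant cores of size $2^{O(K)}$. In particular, the core of size $3^K$ in Theorem 3(a) cannot be made scalar linear for large $K$.

**Theorem 6.** *For each $0<\varepsilon\le\frac14$ there is $c>0$ such that, for all large $K$, every scalar linear $2$-tolerant core with $\rho\ge(\frac14+\varepsilon)C$ has $C\ge K^{cK}$.*

*Proof.* Let $J=[\lfloor K/2\rfloor]$. Define the *rank* of a set $Y$ of coded nodes to be $H(Y\mid f_J)$, which is an integer. By Lemma 2(b),
$$\text{a set of rank } h<K/2 \text{ has at most } 2h \text{ nodes.} \tag{8}$$
A *triple* is now a set of three coded nodes that is a repair group for some file with index in $J$. By minimality, all three decoding coefficients are nonzero. So any two nodes of a triple determine the third, given $f_J$.

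**Step 1: Find many nearly disjoint triples.** Serve each file as in the proof of Theorem 2, and let $\tau_k$ be the weight of color $k$ on triples. Counting load gives $4\rho-2p_k-\tau_k\le C$. With (5), this gives $\sum_{k\in J}\tau_k\ge(4\varepsilon|J|-1)C$.

A triple determines at most two files, since otherwise its nodes would be functions of three files, contrary to Lemma 2(a). So there are at least $(4\varepsilon|J|-1)C/2$ triples. By (8), a pair of nodes lies in at most two triples. We can therefore keep a quarter of the triples so that no two share a pair.

Put $\Delta=\lfloor\varepsilon K/5\rfloor$. For large $K$, we have kept at least $\Delta C$ triples. Repeatedly delete a node that lies in fewer than $\Delta$ triples, along with those triples. A nonempty family remains, in which every node lies in at least $\Delta$ triples. We work in this family from now on.

**Step 2: Enlarge a set by an odd number of nodes.** Let $\ell$ be the least integer with $(\Delta-1)^{\ell-1}>C$. We claim that any nonempty set $Y$ with $|Y|\le\Delta$ can be enlarged by $2j+1$ nodes, for some $0\le j\le2\ell$, while its rank grows by at most $j$.

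Run a breadth-first search with $Y$ as level $0$. At each node, inspect the unused triples through it that are not contained in $Y$. If both other nodes are undiscovered, make them its children, call them siblings, and mark the triple used. Otherwise stop, and call the triple $R$.

Since $|Y|\le\Delta$, some triple meets $Y$ without lying in it. Each node outside $Y$ receives at least $\Delta-1$ children unless the search stops. Thus a completed level $i\ge1$ has at least $(\Delta-1)^{i-1}$ nodes. The search must therefore stop, with all levels at most $\ell$.

Write $R=\{x,y,z\}$, where $z$ is the undiscovered node if there is one, and otherwise a node of greatest level. Then $z\notin Y$. Add to $Y$ the $j\le2\ell$ used triples on the paths from $x$ and $y$ back to $Y$. Each adds two nodes and raises the rank by at most one.

These triples do not contain $z$. Otherwise, by the choice of $z$, it would be the sibling of $x$ or of $y$, and $R$ would share a pair with a used triple. Adding $z$ does not raise the rank, which proves the claim.

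**Step 3: Apply the claim twice.** Suppose $4\ell+2\le\Delta$, and start from a single node. The first application gives $2j+2\le\Delta$ nodes of rank at most $j+1$. The second gives $2h+1$ nodes of rank at most $h$, for some $h\le4\ell+1<K/2$. This contradicts (8).

Hence $\ell>(\Delta-2)/4$, and $C\ge(\Delta-1)^{\ell-2}\ge K^{cK}$ for a suitable $c>0$. ∎
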